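# One qubit counts or forgets; two qubits remember: moving molecular differences from the success rate into the output state

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an atom-level compositional quantum encoder, atoms are words and bonds are postselected cups. Naik and Krishnan found that these circuits can separate two isomers exactly and still give them almost the same output state, with the difference showing mainly in the success rate. We ask whether any choice of words can prevent this. We say that a pair of side chains *lasts* if the trace distance between its two output states stays above a positive constant, whatever molecule the chains are attached to. With one qubit per wire we prove an all-or-nothing result for arbitrary gates and angles. Either the state is a signed sum of one angle per chemical group, or every pair fades in almost all large random molecules. One explicit pair of heptyl isomers fades under every such encoder. With two qubits per wire the obstruction disappears. We construct a single encoder, independent of the SMILES writing, under which all pairs of distinct acyclic side chains last. More generally, one extra qubit per wire and one extra mark in the keys turn every side-chain difference seen by a real one-qubit encoder into a lasting difference of states. The cost of postselection remains exponential.

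## 1 Introduction

Compositional quantum models build a circuit from the structure of their input [2]. Naik and Krishnan [1] apply this idea to molecules. Each atom prepares a state with one qubit per bond, a postselected Bell measurement closes each bond, and one qubit on a chosen *anchor* atom is the output.

Their first main finding is numerical. Once the parameter sharing is refined, isomers that used to collide are separated, but their output states hardly differ. The median trace distance is of order $10^{-5}$–$10^{-3}$ on Tox21 and $10^{-9}$–$10^{-8}$ on the larger MOSES molecules. The difference lies almost entirely in the probability that the measurements succeed, and a short training run does not change this.

Is this a weakness of the gates they tried, or of the wires? To make the question exact, we fix two side chains and let the molecule around them grow. Along an unbranched chain, unitary words would carry their difference to the anchor without loss. At a branching atom two wires must be merged into one, and it is not clear what can survive. We prove three results.

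1. **One qubit counts or forgets.** If even one pair of side chains lasts, the state of every side chain is a signed count of its groups. Otherwise all pairs fade in almost all large random molecules (Theorem 1). The pair 3,4-dimethylpentyl and 1,2-dimethylpentyl fades in either case (Corollary 5).
2. **Two qubits remember.** One fixed table of symmetric two-qubit words makes every pair of distinct acyclic side chains last, in molecules of any size and with any rings (Theorem 9).
3. **The success rate can be moved into the state.** Any encoder can be widened so that every pair of side chains it separates, with or without rings, lasts. For the CNOT and KCZ words of [1], two qubits per wire suffice (Theorem 10).

As in [1], the label **[M]** marks a claim with a mathematical proof. We report no experiments.

## 2 Background and related work

**Forgetting in matrix products.** Positive matrices contract directions [3], and so do random matrix products under irreducibility and non-compactness assumptions [4]. These results give sufficient conditions for fading. They do not say which encoders escape it. We use one result from this area, due to Mukherjea [5] and Derriennic [6]: if a probability measure $\pi$ on a second countable locally compact group is not supported in a compact subgroup, then $\pi^{*n}(C)\to0$ for every compact set $C$.

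**Long-range information in learning models.** In graph neural networks, the loss of distant information is called over-squashing [7]. Unitary recurrent networks address a related problem on sequences [8]. Tree-shaped circuits with shared words are studied as sequence models in [9]. We know of no earlier classification of the one-qubit words that avoid fading at a branch.

**Polynomials for trees.** Several polynomials determine a rooted tree through unique factorisation [10, 11, 12]. Lemma 8 is a labelled version of Burghart's theorem on the subtree polynomial [12], and we follow his proof. Such results give exact separation. They give no lower bound that is independent of the surrounding molecule.

**Two borrowed devices.** Running a complex computation alongside its conjugate, with one extra qubit per site, is known from the real simulation of quantum systems [13]. Discarding the parameters at which some member of a family of power series vanishes is the idea of the transversality method [14]. Our covering argument is of this kind, but it allows zeros of any order.

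## 3 The setting: side chains, hosts and linkers

A *molecule* is a connected graph of maximum degree four with a marked anchor. It uses the eight atom labels and four bond types of [1].

An *encoder of width $d$* gives each atom a unit-norm tensor, its *word*, with one leg $\mathbb C^d$ per bond. These legs are the *ports*. The anchor has an extra output port $\mathbb C^2$. Contracting every bond with the cup $\sum_j\langle jj|$ gives the output $u(X)\in\mathbb C^2$ of the molecule $X$. With $n$ bonds, a run succeeds with probability $d^{-n}\|u(X)\|^2$. One qubit per wire means $d=2$.

Words are looked up in a finite table by a *key*. We allow the key to record the atom's label, the ordered list of its port types, and a *stem mark*. This mark says which port, if any, lies on a bridge of the graph and points towards the anchor. The H3, H8, slot and typed schemes of [1] are all covered, with any gates and angles. When the port order matters, we fix the writings and start each string at the anchor.

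We use three kinds of fragment.

- A *side chain* $T$ is a connected fragment with one free bond, its *stem*. It has $|T|$ atoms and contracts to a vector $v(T)\in\mathbb C^d$.
- A *host* $H$ is a molecule with one vacant bond. Attaching $T$ gives the molecule $H[T]$, whose anchor stays in $H$.
- A *linker* $\lambda$ is a side chain with one vacant bond. Attaching $T$ gives the side chain $\lambda[T]$.

Hosts and linkers act linearly on $v(T)$. Bond types must match when fragments are joined, and we only compare side chains with the same stem type.

The trace distance between the states of non-zero $u,u'\in\mathbb C^2$ is
$$D(u,u')=\frac{|\det(u,u')|}{\|u\|\,\|u'\|}.$$
If either vector is zero there are no two states to compare, and we put $D=0$.

**Definition 1 (Lasting and fading).** Write $D_H(A,B)=D(u(H[A]),u(H[B]))$. The pair $A,B$ *lasts* if $\inf_H D_H(A,B)>0$. Otherwise it *fades*.

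## 4 What one qubit keeps

### 4.1 Counting encoders

A *group* is a written fragment with a single-bond stem and $k\ge0$ numbered vacant single bonds. It may contain rings and multiple bonds. Fix any finite set $\mathcal G$ of groups that contains methyl ($k=0$) and the branching carbon CH ($k=2$). In this section all side chains and linkers are built from $\mathcal G$. A *step* is a linker obtained from one group by filling all but one of its vacancies with side chains.

**Definition 2 (Counts).** An encoder of width 2 is an *angle count* on $\mathcal G$ if, in some basis, every $v(T)$ is a non-zero multiple of $(1,e^{i\theta(T)})$, where $\theta$ is real and
$$\theta\big(g(T_1,\dots,T_k)\big)=c_g+\sum_i s_{g,i}\,\theta(T_i),\qquad s_{g,i}=\pm1 .$$
It is a *linear count* if, in some basis, every $v(T)$ is a non-zero multiple of $(1,x(T))$, where $x$ is complex and obeys the same recursion with coefficients $s_{g,i}$ of modulus one.

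An angle count has $\theta(T)=\sum_g n_gc_g$, where $n_g$ counts the copies of $g$ with signs. It therefore gives at most $(2n+1)^{|\mathcal G|}$ states to the exponentially many side chains with at most $n$ groups. In return, its linkers preserve differences of angle up to sign. The theorem says that there is no other way to avoid fading.

**Theorem 1 (Count or forget) [M].** *Suppose an encoder of width 2 is not an angle count on $\mathcal G$. Let $A,B$ be any side chains built from $\mathcal G$, and let $H$ be any host with a vacant single bond.*

*(a) Draw steps $\lambda_1,\lambda_2,\dots$ independently from a distribution that gives every step positive probability. For the hosts $H_n=H[\lambda_n[\cdots\lambda_1[\,\cdot\,]]]$, the distance $D_{H_n}(A,B)$ tends to zero in probability.*

*(b) If the encoder is not a linear count either, there are linkers $\lambda,\lambda_0$ such that the distance in the hosts $H[\lambda^n[\lambda_0[\,\cdot\,]]]$ decays exponentially in $n$.*

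We first remove the degenerate cases. If the matrix of $H$ is singular, all these distances are zero. If it is invertible, it changes $D$ by at most its condition number. We may therefore ignore $H$.

If some linker has a singular matrix, then so does some step. The distance is zero once that step is used, so (a) and (b) hold. This case includes $v(S)=0$ for some $S$, since the step $\mathrm{CH}(\cdot,S)$ then vanishes.

From now on all side chains are non-zero and all linkers are invertible. Let $\Omega\subset\mathbb{CP}^1$ be the set of states of side chains. The linkers form a semigroup $\Gamma$ of Möbius maps, each sending $\Omega$ into itself. Each group $g$ gives a multilinear map $F_g:(\mathbb C^2)^k\to\mathbb C^2$.

For $x,s\in\Omega$, write $x\circ s$ for the state obtained by attaching them to CH. Fixing either argument gives a linker, so
$$x\circ s\ \text{ is injective in each argument.}\tag{1}$$

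### 4.2 Words that do not contract must count

**Lemma 2 (States on a circle) [M].** *Suppose $|\Omega|\ge3$ and that, in some basis, all states are $(1,\zeta)$ with $|\zeta|=1$ and all linker matrices are diagonal or antidiagonal. Then the encoder is an angle count.*

*Proof.* Fix a group $g$ and a vacancy $i$, and fill each other vacancy $j$ with a state $(1,\zeta_j)$. The resulting matrix is affine in each $\zeta_j$. Among three values of $\zeta_j$, two give matrices of the same kind, diagonal or antidiagonal. An affine entry that vanishes twice vanishes identically, so all values give that kind.

Changing one argument at a time shows that the kind depends only on $(g,i)$. Put $s_{g,i}=1$ for diagonal and $-1$ for antidiagonal. The output coordinate, divided by $\prod_i\zeta_i^{s_{g,i}}$, is then independent of each argument. It is a constant of modulus one, which we call $e^{ic_g}$. ∎

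**Lemma 3 (Bounded linkers) [M].** *If $|\Omega|\le2$, or if $\Gamma$ has compact closure in $\mathrm{PGL}_2(\mathbb C)$, then the encoder is an angle count.*

*Proof.* For $|\Omega|=1$ take $\theta=0$. For $|\Omega|=2$ put the states at $\zeta=\pm1$. Each group is a bijection in each argument, so it acts as $\pm\prod_i\zeta_i$.

Now let $|\Omega|\ge3$. The closure of $\Gamma$ is a compact subsemigroup of a group, and hence a compact group. After a change of basis it lies in $\mathrm{PSU}(2)$. Every linker matrix is then a complex multiple of an element of the quaternions $\mathbb H=\mathbb R\cdot\mathrm{SU}(2)$. As a real vector space, $M_2(\mathbb C)=\mathbb H\oplus i\mathbb H$.

Consider the linear map $\Lambda(p)=F_{\mathrm{CH}}(p,\cdot)$ from $\mathbb C^2$ to $M_2(\mathbb C)$. It is injective, because $F_{\mathrm{CH}}(\cdot,v(S))$ is invertible for any side chain $S$. Every state has a representative whose image under $\Lambda$ lies in $\mathbb H$.

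Let $p,q$ be such representatives of two distinct states, and let $\alpha p+\beta q$ be one for any other state. Taking the component in $i\mathbb H$ gives
$$(\operatorname{Im}\alpha)\Lambda(p)+(\operatorname{Im}\beta)\Lambda(q)=0 .$$
So $\alpha$ and $\beta$ are real, and $\Omega$ lies on a circle of the Bloch sphere.

Each element of $\Gamma$ sends three points of this circle into the circle, so it preserves the circle. Being a rotation, it fixes or exchanges the circle's two poles. Put the poles at $0$ and $\infty$, scale the circle to radius one, and apply Lemma 2. ∎

**Lemma 4 (No dominant eigenvalue) [M].** *Suppose $|\Omega|\ge3$ and the two eigenvalues of every linker matrix have equal modulus. Then the encoder is an angle count or a linear count.*

*Proof.* The determinant-one multiples of the linker matrices form a semigroup, and their traces have modulus at most 2.

Suppose they have no common eigenvector. By Burnside's theorem they include a basis $K_1,\dots,K_4$ of $M_2(\mathbb C)$. The linear coordinates $\operatorname{tr}(KK_j)$ are bounded on the semigroup, so the semigroup is bounded and Lemma 3 applies.

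Otherwise choose coordinates $(1,x)$ with a common fixed point at $x=\infty$. Every linker acts as $x\mapsto\omega x+b$ with $|\omega|=1$. The point $\infty$ is not in $\Omega$, since $\infty\circ s=\infty$ for all $s$ would contradict (1).

Evaluate $F_g$ on $(1,x_1),\dots,(1,x_k)$. Both components are affine in each variable. Since linkers fix $\infty$, every partial derivative of the first component vanishes on $\Omega^k$, and hence identically. That component is therefore a non-zero constant. So $g$ acts by a polynomial $P_g$, affine in each variable, with $|\partial_iP_g|=1$ on $\Omega^k$.

If all the $\partial_iP_g$ are constant, the encoder is a linear count. If not, some $\partial_j\partial_iP_g$ is non-zero at a point of $\Omega^k$. Fixing the variables other than $x_j$ at that point gives $\alpha\ne0$ and $\beta$ with $|\alpha x+\beta|=1$ on $\Omega$. In the coordinate $\zeta=\alpha x+\beta$, every linker is affine and sends three points of the unit circle into it. It is therefore a rotation about $0$, and Lemma 2 applies. ∎

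### 4.3 All other words forget

*Proof of Theorem 1.* Let $x,y$ be the states of $A,B$. By Lemma 3, $|\Omega|\ge3$ and the closure of $\Gamma$ is not compact.

(b) By Lemma 4, some linker $\lambda$ has eigenvalues of different moduli. Its powers send every state except its repelling fixed point $p$ exponentially fast to its attracting fixed point. By (1), at most two $s\in\Omega$ satisfy $x\circ s=p$ or $y\circ s=p$. Choose a side chain $S$ with another state and put $\lambda_0=\mathrm{CH}(\cdot,S)$.

(a) The set $\Omega$ is infinite. Otherwise $\Gamma$ would be finite, since a Möbius map is determined by three values.

We first show that the early steps spread out the state. Let $\pi_\gamma$ be the probability that a step acts as $\gamma$, and let $\nu_m$ be the law of the image of $x$ after $m$ steps. Each $\gamma$ is injective and so preserves the $\ell^2$ norm of a law. Since $\nu_{m+1}=\sum_\gamma\pi_\gamma\,\gamma\nu_m$,
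$$\|\nu_m\|_2^2-\|\nu_{m+1}\|_2^2=\tfrac12\sum_{\gamma,\gamma'}\pi_\gamma\pi_{\gamma'}\|\gamma\nu_m-\gamma'\nu_m\|_2^2 .$$
The left side is summable in $m$. Hence $\|\gamma\nu_m-\gamma'\nu_m\|_2\to0$ for any two steps.

Take distinct $s_1,\dots,s_N\in\Omega$ and the steps $\gamma_j(z)=z\circ s_j$. Let $x_m$ be a point of largest $\nu_m$-mass, and call that mass $a_m$. The law $\gamma_j\nu_m$ has mass $a_m$ at $x_m\circ s_j$, and these $N$ points are distinct by (1). So $\gamma_1\nu_m$ has total mass at least $Na_m-o(1)$. As $N$ is arbitrary, $a_m\to0$. The same holds for $y$.

Given $\varepsilon>0$, fix $m$ so that neither of the images $x',y'$ after $m$ steps takes any one value with probability $\varepsilon$ or more. By compactness of the sphere, there is $\delta>0$ such that each lies in any given $\delta$-ball with probability below $\varepsilon$.

Let $K$ be the product of steps $m+1,\dots,n$, scaled to determinant one. By the theorem of [5, 6] stated in Section 2, $\|K\|\to\infty$ in probability. Let $p$ be a direction that $K$ stretches least. The singular value decomposition gives $\|Kz\|\ge\|K\|\,D(z,p)$ for unit $z$, and so
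$$D(Kx',Ky')\le\frac1{\|K\|^2\,D(x',p)\,D(y',p)} .$$
The matrix $K$ is independent of $(x',y')$. With probability at least $1-2\varepsilon$, the right side is therefore at most $(\delta\|K\|)^{-2}$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 5 (One pair defeats every encoder) [M].** *The side chains $A=$ `CCC(C)C(C)C` and $B=$ `C(C)C(C)CCC`, attached at their first atom, fade under every encoder of width 2.*

*Proof.* Take $\mathcal G=\{\mathrm{CH_3},\mathrm{CH_2},\mathrm{CH}\}$. By Theorem 1 only angle counts remain. With the steps $a=\mathrm{CH_2}(\cdot)$ and $b=\mathrm{CH}(\mathrm{CH_3},\cdot)$, we have $A=a^2b^2[\mathrm{CH_3}]$ and $B=b^2a^2[\mathrm{CH_3}]$. Both steps have the form $\theta\mapsto\pm\theta+c$. Their squares are translations and commute, so $A$ and $B$ have the same state. ∎

## 5 What two qubits keep

The idea comes from the success rate. A large host multiplies the amplitudes of $A$ and $B$ by a common factor, and their ratio survives. We store this ratio in a phase.

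### 5.1 A partition function stored in a phase

The side chains *of* a molecule $X$ are the parts cut off from the anchor by single bridges. Any two of them are nested or disjoint. Given a weight $f(S)\in\mathbb C$ with $|f(S)|\le1$ for each side chain, put
$$Z_X(w)=\sum_{\mathcal F}\ \prod_{S\in\mathcal F}f(S)\,w^{|S|}.$$
Here $\mathcal F$ runs over the families of disjoint side chains of $X$, including the empty family.

Define $U_T(w)$ in the same way from the side chains contained in $T$, including $T$ itself. If $T_1,\dots,T_k$ are the maximal ones other than $T$, then
$$U_T=\prod_iU_{T_i}+f(T)\,w^{|T|}.\tag{2}$$
So $U_T(0)=1$, the degree of $U_T$ is at most $|T|$, and the coefficient of $w^{|T|}$ is $f(T)$.

**Definition 3 (Phase encoder).** A *phase encoder* for $(f,w)$ is an encoder whose output $u(X)$ is a positive multiple of $(\xi_X,\overline{\xi_X})$, where $\xi_X=w^{-|X|}Z_X(w)$.

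The trace distance between two such non-zero outputs is $|\sin\arg(\xi_X/\xi_Y)|$.

**Lemma 6 (Removing the host) [M].** *For $|w|<1/2$ we have $Z_{H[A]}=G^H\,\Phi_A^H$, where $G^H$ is non-zero and independent of $A$, and*
$$|U_A|\ge2^{-|A|},\qquad|\Phi_A^H-U_A|\le|w|^{|A|}\,\frac{2|w|}{1-2|w|}.\tag{3}$$

*Proof.* The $T_i$ in (2) have at most $|T|-1$ atoms in total. By induction, $|U_T|\ge2^{1-|T|}-2^{-|T|}=2^{-|T|}$.

The side chains of $H[A]$ that strictly contain $A$ are $\lambda_1[A]\subset\dots\subset\lambda_L[A]$. The linkers $\lambda_j$ depend only on $H$, and their sizes satisfy $1\le h_1<\dots<h_L$. Let $G_j$ be the product of $U_S$ over the maximal side chains $S$ of $\lambda_j[A]$ that are disjoint from $A$. Define $G^H$ likewise in $H[A]$.

Apply (2) to each $\lambda_j[A]$, divide by $G_j$, and sum over $j$. This gives the factorisation, with
$$\Phi_A^H=U_A+\sum_{j=1}^L\frac{f(\lambda_j[A])\,w^{|A|+h_j}}{G_j}.\tag{4}$$
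Since $|G_j|\ge2^{-h_j}$, term $j$ has modulus at most $|w|^{|A|}(2|w|)^{h_j}$. Summing proves (3). ∎

### 5.2 Almost every phase works for all pairs

The host's correction in (4) is small. But among infinitely many pairs, the difference of phase can be smaller still. We must exclude cancellation for every pair, in every host and in every limit of hosts. This is possible because the terms with $h_j\le k$ depend on only $k$ atoms of the host.

Say that $f$ has *growth at most $M$*, where $M\ge2$, if for each $A$ and $k$ at most $M^k$ linkers $\lambda$ with $k$ atoms have $f(\lambda[A])\ne0$.

**Proposition 7 (Generic phases) [M].** *Let $f$ have growth at most $M$, and fix $0<r<1/(2M)$. For almost every $\varphi$, a phase encoder for $(f,re^{i\varphi})$ makes every pair with $|A|\ne|B|$ or $U_A\not\equiv U_B$ last.*

*Proof.* There are countably many pairs, so fix one, with $|A|\le|B|$. Choose $r<r'<1/(2M)$ and work on the disc $|w|\le r'$. Since $r'<1/4$, (3) bounds $|\Phi_A^H|$ and $|\Phi_B^H|$ above and away from zero, uniformly in $H$. The functions
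$$\Psi_H(w)=\frac{\xi_{H[A]}}{\xi_{H[B]}}=w^{|B|-|A|}\,\frac{\Phi_A^H(w)}{\Phi_B^H(w)}$$
are therefore analytic and uniformly bounded. Let $\mathcal K$ be their closure in the supremum norm, and put $F_\Psi(\varphi)=\operatorname{Im}\Psi(re^{i\varphi})$. Since $D_H=|\operatorname{Im}\Psi_H|/|\Psi_H|$, it suffices to bound $|F_\Psi(\varphi)|$ below on $\mathcal K$.

*The family is thin.* Call $\lambda_j$ active if $f(\lambda_j[A])$ or $f(\lambda_j[B])$ is non-zero. Sort the hosts by their largest active linker with at most $k$ atoms, with one more class for hosts that have none. There are $O(M^k)$ classes.

Within a class, the non-zero terms of (4) with $h_j\le k$ agree, for both $A$ and $B$. The other terms sum to $O((2r')^k)$. So $\mathcal K$ is covered by $O(M^k)$ sets of diameter at most $\varepsilon_k=O((2r')^k)$. In particular, $\mathcal K$ is compact.

*No member is constant.* By (3), every $\Psi\in\mathcal K$ has the same Taylor coefficients up to order $|B|$ as $w^{|B|-|A|}U_A/U_B$. If $|A|<|B|$, the coefficient of order $|B|-|A|$ is 1. If $|A|=|B|$, the lowest term of $U_A-U_B$ gives a non-zero coefficient of order between 1 and $|B|$.

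An analytic function that is real on the circle $|w|=r$ is constant, by the maximum principle applied to its imaginary part. So each $F_\Psi$ is a non-zero real-analytic function, and its zeros have finite order.

*The zeros have measure zero.* Every zero of every $F_\Psi$ thus belongs to one of the sets
$$E_{m,\eta}=\{\varphi\in[0,2\pi]:\ F_\Psi^{(m)}(\varphi)=0\ \text{and}\ |F_\Psi^{(m+1)}(\varphi)|\ge\eta\ \text{for some}\ \Psi\in\mathcal K\},$$
with $m\ge0$ and rational $\eta>0$. Fix $m$ and $\eta$. Cauchy's estimates give a constant $C$ such that, for $\Psi,\Psi'\in\mathcal K$,
$$|F_\Psi^{(m+2)}|\le C,\qquad|F_\Psi^{(m)}-F_{\Psi'}^{(m)}|\le C\|\Psi-\Psi'\|.$$

Cut $[0,2\pi]$ into finitely many intervals of length at most $\eta/C$. Suppose $\varphi,\varphi'\in E_{m,\eta}$ lie in one interval and are witnessed by $\Psi,\Psi'$ from one covering set. Taylor's theorem gives
$$\tfrac12\eta\,|\varphi-\varphi'|\le|F_\Psi^{(m)}(\varphi')|\le C\varepsilon_k .$$
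So $E_{m,\eta}$ is covered by $O(M^k)$ sets of diameter $O(\varepsilon_k)$. Its outer measure is $O((2r'M)^k)$ for every $k$, and hence zero.

For $\varphi$ outside these countably many null sets, $\Psi\mapsto|F_\Psi(\varphi)|$ is continuous and positive on the compact set $\mathcal K$. It therefore has a positive minimum. ∎

### 5.3 A symmetric two-qubit word

In an acyclic side chain, let the *kind* $\tau$ of an atom be its label together with the type of its bond towards the anchor. There are at most 32 kinds. For real $y,a_\tau\in(0,1]$, put
$$f(S)=y\prod_{\text{atoms of }S}a_\tau\ \text{ if $S$ is acyclic},\qquad f(S)=0\ \text{ otherwise}.\tag{5}$$

**Lemma 8 (After [12]) [M].** *If $y$ and the $a_\tau$ are algebraically independent, then $U_T$ determines the acyclic side chain $T$.*

*Proof.* In indeterminates $Y,x_\tau$ define $Q_T=Y+x_\tau\prod_iQ_{T_i}$, where $\tau$ is the kind of the atom at the stem. By (2),
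$$U_T(w)=y^{-1}f(T)\,w^{|T|}\,Q_T\big(Y=y,\ x_\tau=1/(a_\tau w)\big).$$
The leading term of $U_T$ gives the prefactor. Algebraic independence then gives $Q_T$.

Set all $x_\tau=x$. The result is monic in $x$, equals $x^{|T|}$ modulo $Y$, and has constant term $Y$. It is irreducible by Eisenstein's criterion.

The part of $Q_T$ of highest total degree in the $x_\tau$ is a single monomial in these variables with coefficient 1. The same is true, up to sign, of any factor over $\mathbb Z$. A proper factorisation would therefore survive the substitution, so $Q_T$ is irreducible.

Every $Q_{T_i}$ equals $Y$ when all $x_\tau=0$. This fixes its sign and distinguishes it from $x_\tau$. Unique factorisation of $Q_T-Y$ now gives $\tau$ and the $Q_{T_i}$, and induction gives $T$. ∎

**Theorem 9 (Two qubits suffice) [M].** *There is an encoder of width 4 under which every pair of distinct acyclic side chains lasts. Its keys use only atom labels and bond types, and its output does not depend on the writing.*

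*Proof.* Let $e_1,\dots,e_4$ be the standard basis of a wire. We use the orthonormal basis
$$\mathsf{plus}=e_1,\quad\mathsf{minus}=e_2,\quad\mathsf{in}=\frac{e_3+ie_4}{\sqrt2},\quad\mathsf{out}=\frac{e_3-ie_4}{\sqrt2}.$$
The cup pairs $\mathsf{plus}$ with itself, $\mathsf{minus}$ with itself, and $\mathsf{in}$ with $\mathsf{out}$, each with value 1. All other pairings vanish. The output port takes only the values $\mathsf{plus}$ and $\mathsf{minus}$. Before normalisation, the non-zero entries of a word are as follows.

| Port values | Entry |
|---|---|
| one $\mathsf{out}$, all others $\mathsf{in}$ | $a_\tau$, with $\tau$ read from the $\mathsf{out}$ bond |
| $j$ times $\mathsf{in}$, all others (at least one) $\mathsf{plus}$ | $y^j/w$ |
| $j$ times $\mathsf{in}$, all others (at least one) $\mathsf{minus}$ | $y^j/\overline w$ |

The table does not refer to the order of the ports, so the output is independent of the writing.

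Consider a non-zero term of the contraction, and call the atoms that use the first row *selected*. The anchor is not selected. Let $S$ be a connected component of selected atoms. Every bond inside $S$ or leaving $S$ is the $\mathsf{out}$ bond of exactly one atom of $S$, so there are exactly $|S|$ such bonds. At least $|S|-1$ lie inside $S$, and at least one leaves it. Hence $S$ is an acyclic side chain, and all its $\mathsf{out}$ ports point towards the anchor.

The unselected atoms form a connected set, so they all carry the sign of the output. Conversely, each sign and each family of disjoint acyclic side chains gives exactly one term. This is therefore a phase encoder for the weights (5).

An acyclic linker with $k$ atoms is described by a rooted tree with $k+1$ nodes, a leaf standing for the vacancy, and the kinds of its atoms. There are at most $4^k\cdot2^k\cdot32^k$ choices, so $f$ has growth at most 256. Choose the weights as in Lemma 8, and apply Proposition 7 with $r=10^{-3}$. ∎

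**Example [M].** For a given pair, Lemma 6 can give an explicit bound with a much larger $|w|$. Take $y=a_\tau=1$ and the heptyl chains of Corollary 5. Then
$$U_A=1+3w+3w^2+2w^3+w^4+w^5+w^6+w^7,\qquad U_B=U_A+w^2+2w^3+2w^4+w^5 .$$
At $w=(1+i)/4$ these are $1.6685+1.1812i$ and $1.5708+1.3647i$, to four decimals. Both moduli exceed 2, and the arguments differ by between $0.099$ and $0.100$. By (3), no host moves either value by more than $0.0017$. So $D_H(A,B)>0.09$ in every host, while the infimum is zero for every one-qubit encoder.

### 5.4 Moving any difference into the state

If an encoder gives $H[A]$ and $H[B]$ different states or different success rates in even one host, then $v(A)\ne v(B)$. That is all the next theorem needs. Here, as in [1], molecules are those that can be written with single-digit ring labels, which may be reused.

**Theorem 10 (Conversion) [M].** *For every encoder of width $d$ there is an encoder of width $2d+2$, using the same keys and the stem mark, under which every pair with $v(A)\ne v(B)$ lasts. If the original words are real, width $d+2$ suffices. If the original words do not depend on the writing, neither do the new ones.*

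*Proof.* Choose a real unit vector $\ell$ with $\ell\cdot v(A)\ne\ell\cdot v(B)$ whenever $v(A)\ne v(B)$. This excludes only countably many proper subspaces. Put $f(S)=\ell\cdot v(S)$.

Merging two tensors along all their shared bonds is a matrix product, and the Frobenius norm is submultiplicative. As in the postselection bound of [1], this gives $\|v(S)\|\le1$, so $|f|\le1$.

A written linker is determined by its ordered spanning tree, the position of its vacancy, and bounded data per atom: the key and the ring digits. So $f$ has growth at most some constant $M$. If $|A|=|B|$ and $v(A)\ne v(B)$, then $U_A$ and $U_B$ differ in the coefficient of $w^{|A|}$. By Proposition 7, it remains to build a phase encoder for $f$.

For real words take the wire $\mathbb C^d\oplus\operatorname{span}(\mathsf{plus},\mathsf{minus})$. Before normalisation, the new word is the sum of three tensors.

1. All ports are $\mathsf{plus}$, with entry $1/w$, or all are $\mathsf{minus}$, with entry $1/\overline w$.
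2. The port with the stem mark, if there is one, is $\mathsf{plus}$ or $\mathsf{minus}$, and the others lie in $\mathbb C^d$. The entries are those of the old word with that port contracted against $\ell$.
3. All ports lie in $\mathbb C^d$, with the entries of the old word.

The anchor uses only the first tensor.

Follow a non-zero term outwards from the anchor along a spanning tree. An atom with a stem mark is always entered through that port. An atom entered with a sign either passes the sign on by the first tensor, or uses the second. In the latter case, every other atom of its side chain $S$ is entered through $\mathbb C^d$ and must use the third tensor. So $S$ contributes $f(S)$. The output is therefore $(\xi_X,\overline{\xi_X})$, up to the normalisation of the words.

For complex words, give each sign its own copy of $\mathbb C^d$, and conjugate the old entries in the copy for $\mathsf{minus}$. ∎

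### 5.5 The flag is no longer needed

**Corollary 11 (State against flag) [M].** *Fix a pair covered by Theorem 9 or 10, with both molecules equally likely. A test that uses only the kept output states reaches 1% error in an expected number of runs at most $C(A,B)$ times the number needed by any fixed-length test on states and success flags together. The constant does not depend on the host.*

*Proof.* Let $p,q$ be the two success probabilities. Their ratio is $|\Psi_H(w)|^2$ times a factor from the words and cups of $A$ and $B$. It is therefore bounded above and away from zero.

Since the pair lasts, a number $k$ of kept copies, independent of $H$, gives 1% error. These take at most $k/\min(p,q)$ runs on average. On the other hand, in $1/(2\max(p,q))$ runs or fewer, all runs fail with probability at least $1/2$ for each molecule. Any test then has error at least $1/4$. ∎

## 6 Discussion

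**What training can change.** Naik and Krishnan ask whether more training would widen the separations they measured. On a finite set of molecules it may. With one qubit per wire, however, no table of angles keeps even one pair apart in all hosts unless the encoder has become a count. A finer local key or a deeper circuit inside each word does not help, since Theorem 1 allows an arbitrary multilinear map for every group.

**What is new, and what is not.** Burnside's theorem, the escape of random products from compact sets, tree polynomials and conjugate doubling are known. The new results are the classification of one-qubit encoders that do not forget, and the existence of a fixed two-qubit encoder that keeps all acyclic pairs apart uniformly over hosts. Together they show that two is the least number of qubits per wire for this task. The conversion of an arbitrary encoder is also new.

**Scope and limitations.** The anchor is held fixed while a side chain is replaced, and we do not treat changes in the middle of a growing chain. The lower bound depends on the pair, and Proposition 7 neither estimates it nor names a good phase. Some dependence is unavoidable: exponentially many chains with $n$ atoms share one Bloch sphere, so two of them are exponentially close. Corollary 11 compares two readouts of the same circuit. It does not reduce the absolute cost, since a run with two qubits per wire and $n$ bonds succeeds with probability at most $4^{-n}$. We make no claim about prediction or quantum advantage.

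## 7 Conclusion

For cup encoders with one qubit per wire, the loss of distant side chains from the output state is forced. The only exceptions are signed counts of groups. A second qubit removes the obstruction, because it lets the circuit carry a partition function and its conjugate to the anchor. A difference that would have survived only in the success rate then survives as a phase, however large the molecule becomes.
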